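# Discontinuous optimal controls in a parabolic problem with constraints on the time derivative of the state

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether smooth data give a continuous optimal control of the heat equation when the time derivative of the state is bounded pointwise. In space dimensions two and three the answer is no. On the unit cube, for any bounds $\bar u>0$ and $y_{\min}<0<y_{\max}$, we construct $C^\infty$ data with a discontinuous optimal control. The proof rests on interior estimates which hold for all smooth data when the upper bound on the time derivative is the only constraint. In that case the control is one-sidedly Lipschitz in time in every dimension, the time derivative of the state is Hölder continuous in dimensions up to three, and the control is continuous in dimension one.

**Index Terms**—parabolic optimal control, constraint on time derivative, regularity, Lagrange multiplier, contact set

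## I. Problem formulation

Let $\Omega\subset\mathbb R^n$ be the unit cube or a ball, and let $Q=\Omega\times(0,T)$. Put $L=\partial_t-\Delta$ and $L^*=-\partial_t-\Delta$. Let $H^{2,1}$ be the space of functions with $y,y_t,\nabla y,D^2y\in L_2$. Let $W$ consist of those $y\in H^{2,1}(Q)$ which vanish at $t=0$ and on the lateral boundary. For $f,y_d\in C^\infty(\bar Q)$ and $\alpha>0$, consider the problem

$$\min\Big\{\tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2:\ y\in W,\ Ly=f+u\Big\}\tag{1}$$

under the constraints

$$|u|\le\bar u,\qquad y_{\min}\le y_t\le y_{\max}\quad\text{a.e. in }Q.\tag{2}$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ are the $L_2$ norm and inner product. We also study (1) under the single constraint

$$y_t\le b\quad\text{a.e. in }Q,\qquad b\ge0.\tag{3}$$

Laitinen and Lapin [1] (see also [2]) approximate (1), (2) on a mesh and construct iterative methods for the mesh problem. We ask whether the control which they approximate is continuous.

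There are reasons to expect so. With control bounds alone, $u$ is a pointwise projection of a continuous adjoint state. After discretization in space, (3) becomes a regular mixed control-state constraint, and the control is Lipschitz in time [3]. Continuity is also known for regular mixed constraints in partial differential equations [4].

Nevertheless the answer is negative for $n=2,3$ (Theorem 4). For radial data on a ball, the control is discontinuous whenever (3) cuts a small amount off a nondegenerate central peak of $y_t$ at which a sign condition holds (Theorem 3). Theorems 1 and 2 give interior regularity for (1), (3), including continuity of $u$ for $n=1$. We do not settle continuity for $n\ge4$, and we do not claim that the discontinuity survives nonradial perturbations.

The closest regularity results concern bounds on $y$ itself, for which Sobolev regularity and boundedness of the control are studied in [5], [6], [7]. A control with a jump appears in [8], for a one-dimensional elliptic problem with a bound on the spatial derivative. We know of no earlier pointwise regularity theory for (3). The use of difference quotients and of a one-sided bound for the Laplacian comes from the biharmonic obstacle problem [9], [10], [11].

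## II. Variational inequality and multiplier

In Sections II–IV, $(y,u)$ is the unique solution of (1), (3). We put $\beta=1/\alpha$ and

$$w=b-y_t\ge0.$$

All estimates are uniform for $b$ in bounded sets. For $v\in W$ we have $\|Lv\|^2=\|v_t\|^2+\|\Delta v\|^2+\|\nabla v(T)\|^2$, so $\|Lv\|$ is an equivalent norm on $W$. Optimality gives

$$(u,L\Phi)+\beta(y-y_d,\Phi)\ge0\quad\text{if }\Phi\in W\text{ and }\Phi_t\le Nw\text{ for some }N>0.\tag{4}$$

For a smooth cutoff $0\le\zeta\le1$ with compact support in $x$, and $Y\in H^{2,1}$ with $\zeta^2Y\in W$, we shall use

$$\|L(\zeta^2Y)\|^2\le2\,(LY,L(\zeta^4Y))+C\|Y\|^2_{L_2(\operatorname{supp}\zeta)}.\tag{5}$$

Indeed, the inner product equals $(L(\zeta^2Y)+R_1,L(\zeta^2Y)+R_2)$ with $|R_i|\le C(\zeta|\nabla Y|+|Y|)$ on $\operatorname{supp}\zeta$. Integration by parts gives $\|\zeta\nabla Y\|^2\le C\|Y\|\,\|\Delta(\zeta^2Y)\|+C\|Y\|^2$, and (5) follows by Young's inequality.

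**Lemma 1.** *We have $w\in H^{2,1}_{\rm loc}(Q)$ and $\nabla u\in L_2(0,T;L_{2,\rm loc}(\Omega))$.*

*Proof.* Let $\zeta\in C_c^\infty(Q)$, $Y=(y(t+h)-y(t))/h$ and $A_hg(t)=h^{-1}\int_{t-h}^tg$. Take

$$\Phi=A_h(\zeta^4Y_t)=\partial_tA_h(\zeta^4Y)-A_h((\zeta^4)_tY)\in W.$$

Then

$$h^2\Phi_t=\zeta^4(t)\,(w(t)-w(t+h))+\zeta^4(t-h)\,(w(t)-w(t-h))\le2w.$$

By (4), $(Ly,L\Phi)\ge(g,\Phi)$ with $g=L^*f+\beta(y_d-y)$, and $g,g_t\in L_2$. Move the difference quotient to the other factor and write $(\zeta^4)_tY=4\zeta\zeta_t\cdot\zeta^2Y$. This gives

$$(LY,L(\zeta^4Y))\le C+C\|L(\zeta^2Y)\|.$$

By (5), $\zeta^2Y$ is bounded in $W$ as $h\to0$.

For the second claim take $\zeta=\zeta(x)$, a forward spatial difference quotient $Y$ of $y$, and the backward difference quotient $\Phi$ of $\zeta^4Y$. Again $h^2\Phi_t\le2w$, and (4), (5) bound $\zeta^2Y$ in $W$. ∎

Define the multiplier $\mu$ and the source $S$ by

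$$\mu(t)=-u(t)+\int_t^T\big(\Delta u+\beta(y_d-y)\big)\,ds,\qquad S=\beta(y_t-\partial_ty_d)-L^*f_t.\tag{6}$$

Note that $S\le S_0:=\beta(b-\partial_ty_d)-L^*f_t$, and that $S_0$ is smooth.

**Lemma 2.**

*(a) For $0<t<T$, $\mu(t)$ is a nonnegative measure in $H^{-1}_{\rm loc}(\Omega)$, weakly continuous in $t$.*

*(b) If $\varphi\in C_c^\infty(\Omega)$, then $(\mu(t),\varphi)=0$ for a.e. $t$ such that $w(\cdot,t)$ has a positive essential infimum on $\operatorname{supp}\varphi$.*

*(c) In distributions, $\mu_t=L^*u+\beta(y-y_d)$ and $(w-\mu)_{tt}=\Delta^2w-S$.*

*(d) If $\phi\in W$ has compact support in $Q$ and $0\le\phi\le Nw$ for some $N$, then*

$$(Lw,L\phi)=(L^*w,L^*\phi)\le(S,\phi).\tag{7}$$

*Proof.* The regularity in (a) follows from Lemma 1, since $u_t=-Lw-f_t$. For $\Phi=\varphi(x)\int_0^t\chi(s)\,ds$, the left side of (4) equals $-\int\chi(t)(\mu(t),\varphi)\,dt$. Taking $\varphi\ge0\ge\chi$ proves positivity. Taking bounded $\chi$ of either sign, supported where $w(\cdot,t)\ge1/k$ on $\operatorname{supp}\varphi$, proves (b). Part (c) follows by differentiating (6).

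For (d), let $\phi^h$ be the convolution of $\phi$ in time with $h^{-2}(h-|t|)_+$. The function $\Phi=-\phi^h_t\in W$ satisfies

$$h^2\Phi_t=2\phi(t)-\phi(t+h)-\phi(t-h)\le2Nw.$$

Insert it in (4), integrate by parts in $t$ and let $h\to0$. We obtain

$$(u_t,L\phi)+\beta(y_t-\partial_ty_d,\phi)\ge0,\tag{8}$$

which is the inequality in (7). Both inner products on the left of (7) equal $(w_t,\phi_t)+(\Delta w,\Delta\phi)$. ∎

## III. One-sided estimate

Inequality (7) is of fourth order. It nevertheless yields two second order inequalities of Kato type.

**Lemma 3.** *In distributions on $Q$,*

$$L^*\big((Lw)_+\big)\le(S_0)_+,\qquad L\big((L^*w)_+\big)\le(S_0)_+.$$

*Proof.* Let $0\le\eta\in C_c^\infty(Q)$, $Z=Lw$ and $F=1_{\{Z>0\}}L\eta$. Let $\omega=N\zeta w$, where $\zeta\in C_c^\infty(Q)$ is a cutoff equal to one near $\operatorname{supp}\eta$. There is $\phi\in W$ such that

$$L\phi=F+\theta_0F_--\theta_1(F-L\eta)_+-\theta_2(F-L\omega)_+,\tag{9}$$

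where $F_-=\max(-F,0)$, $\theta_0\in H(-\phi)$, $\theta_1\in H(\phi-\eta)$, $\theta_2\in H(\phi-\omega)$, and $H$ is the Heaviside graph with $H(0)=[0,1]$.

This is the Lewy–Stampacchia bounded penalization. To obtain $\phi$, replace $H(s)$ by $\min(1,ks_+)$ and solve the resulting monotone equation. The right sides are bounded in $L_2$ independently of $k$, so we may pass to the limit using the compactness of $W$ in $L_2$.

By (9), $L\phi\ge0$ on $\{\phi<0\}$, $L\phi\le L\eta$ on $\{\phi>\eta\}$, and $L\phi\le L\omega$ on $\{\phi>\omega\}$. Testing with $\phi_-$, $(\phi-\eta)_+$ and $(\phi-\omega)_+$ gives $0\le\phi\le\min(\eta,\omega)$. Hence $\phi$ is admissible in (7).

On $\operatorname{supp}\eta$ we have $L\omega=NZ$ and

$$ZF_-\ge0,\qquad Z(F-L\eta)_+\le0,\qquad Z(F-NZ)_+\le F^2/(4N).$$

Outside this set $L\phi=F=0$. Therefore

$$(Z_+,L\eta)=(Z,F)\le(Z,L\phi)+\frac{\|F\|^2}{4N}\le((S_0)_+,\eta)+\frac{\|F\|^2}{4N}.$$

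Letting $N\to\infty$ gives the first inequality. The second follows by reversing time in (7). ∎

**Theorem 1.** *Let $(y,u)$ solve (1), (3) and let $G\Subset Q$. Then $y_t$ is bounded in $G$, and there is $\Lambda$ such that*

$$\Delta w\ge|w_t|-\Lambda,\qquad |S|\le\Lambda,\qquad u_t\ge-\Lambda\quad\text{a.e. in }G.\tag{10}$$

*If $n=1$, then $u$ is continuous in $Q$.*

*Proof.* Lemma 3 and the local upper bound for subsolutions of the heat equation show that $Lw$ and $L^*w$ are locally bounded above. The same bound then applies to $w\ge0$. This gives (10).

Let $n=1$; we use Lebesgue's argument for monotone functions. The function $U=u+\Lambda t$ belongs to $H^1(G)$ and is nondecreasing in $t$. For a.e. $r$, its essential oscillation $o(r)$ over a square of half-side $r$ is therefore at most its oscillation on the boundary $\Gamma_r$ of the square. Thus $o(r)^2\le8r\int_{\Gamma_r}|\nabla_{x,t}U|^2$. Dividing by $r$ and integrating gives $o(r)^2\log(r_0/r)\le C$. ∎

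## IV. Continuity of the time derivative

Let $P_r=\{|x-x_1|<r,\ |t-t_1|<r^2\}$ be concentric cylinders in $G$. Denote by $M(r)$ and $\bar w(r)$ the essential supremum and the mean of $w$ on $P_r$. Let $e(r)$ be the mean of $|w-\bar w(r)|$ on $P_r$.

In this section we use only $w\ge0$, Lemma 2(b), (d), the second equation in Lemma 2(c), and the first two inequalities in (10). These relations are preserved when $w,\mu$ are replaced by $w(\rho x,\rho^2t)$, $\mu(\rho x,\rho^2t)$ with $\rho\le1$, and $\Lambda$ by $\rho^2\Lambda$. So we may work in $P_1$. The subsolution estimate gives

$$M(1/2)\le C_1(\bar w(1)+\Lambda),\tag{11}$$

and a similar bound holds on every compact subset of $P_1$.

**Lemma 4.** *Let $n\le3$. There are $\theta\in(0,1/2)$ and $N\ge1$, depending only on $n$, such that $\bar w(1)\ge Ne(1)$ and $\Lambda\le e(1)/N$ imply $e(\theta)\le e(1)/2$.*

*Proof.* The operator $\Delta^2-\partial_t^2$ is hypoelliptic. Choose $\theta$ so that every solution of $\Delta^2V=V_{tt}$ with $\int_{P_1}|V|\le|P_1|$ has mean oscillation at most $1/4$ on $P_\theta$.

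Suppose that $(w_k,\mu_k)$ violates the assertion with $N=k$. Write $\bar w_k$ and $e_k>0$ for its quantities on $P_1$. The functions $V_k=(w_k-\bar w_k)/e_k$ are bounded in $L_1$ and satisfy $LV_k\le1/k$. Hence $LV_k$ is locally bounded in $L_1$, and a subsequence of $V_k$ converges in $L_{1,\rm loc}$ to some $V$.

The functions $w_k/\bar w_k$ are locally uniformly bounded and tend to $1$ in $L_1$. By (5) and (7) with $\phi=\zeta^4w_k$, they are bounded in $H^{2,1}_{\rm loc}$. We now use Agmon's inequality

$$\|g\|_{L_\infty}\le C\|g\|_{L_2}^{1-n/4}\|g\|_{H^2}^{n/4},\qquad n\le3.\tag{12}$$

It shows that $w_k/\bar w_k\to1$ locally in $L_2(dt;L_\infty(dx))$. By Lemma 2(b), for every test function $\varphi(x)$ the functions $(\mu_k(t),\varphi)/e_k$ tend to zero locally in measure.

On the other hand, Lemma 2(c) gives $(\mu_k,\varphi)/e_k=a_k+q_k$, where $a_k$ is affine in $t$, $q_k\to q$ in $L_{1,\rm loc}$, and

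$$q''=(V,\varphi)''-(V,\Delta^2\varphi).$$

Thus $a_k\to-q$ locally in measure, so $q$ is affine. Consequently $\Delta^2V=V_{tt}$. The convergence of $V_k$ in $L_1(P_\theta)$ now contradicts the choice of $\theta$. ∎

**Theorem 2.** *Let $n\le3$ and let $(y,u)$ solve (1), (3). Then $y_t$ is locally Hölder continuous in $Q$. More precisely, there are $\gamma\in(0,1)$ and $C$, depending only on $n$, such that for $P_\rho\subset G$ with $\rho\le1$,*

$$\operatorname{osc}_{P_r}w\le C(r/\rho)^\gamma\big(\bar w(\rho)+\Lambda\rho^2\big),\qquad r\le\rho/4.\tag{13}$$

*Proof.* Take $C_1\ge1$ in (11). Put $\sigma=1/(2C_1(N+1))$ and $E(r)=\min(M(r),e(r)/\sigma)$, so that $e\le E$. Suppose first that $\Lambda\le\delta E(1)$, where $\delta\le\sigma/N$ is small. There are three cases.

1. Let $e(1)<\sigma M(1)$ and $\bar w(1)\ge Ne(1)$. Then Lemma 4 gives $E(\theta)\le E(1)/2$.

2. Let $e(1)<\sigma M(1)$ and $\bar w(1)<Ne(1)$. Then (11) gives $E(\theta)\le C_1(N+1)e(1)=E(1)/2$.

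3. Let $e(1)\ge\sigma M(1)$. The function $V=M(1)-w+\Lambda(1-|x-x_1|^2)$ satisfies $0\le V\le2M(1)$, $LV\ge0$ and $L^*V\ge0$. Its mean is at least $\sigma M(1)/2$. With the Dirichlet heat kernel $\mathcal G$ of the unit ball,
$$V(x,t)\ge\int\mathcal G(x,x',|t-t'|)\,V(x',t')\,dx'$$
both for $t'<t$ and for $t'>t$. For $(x,t)\in P_{1/2}$, the kernel is bounded below outside a set of $(x',t')$ of arbitrarily small measure. Integrating in $t'$ gives $V\ge2cM(1)$ on $P_{1/2}$, with $c=c(n)\in(0,1/2)$. For $\delta\le c$ we obtain $E(\theta)\le(1-c)M(1)=(1-c)E(1)$.

If instead $\Lambda>\delta E(1)$, then $E(\theta)\le CE(1)\le C\Lambda$. After rescaling we have in all cases

$$E(\theta r)\le(1-c)E(r)+C\Lambda r^2.$$

Iterate this at every centre in $P_{\rho/4}$, starting from radius $\rho/4$ and the bound (11). Campanato's criterion then gives (13). ∎

In particular, for $n\le3$ and every $t\in(0,T)$, the measure $\mu(t)$ is supported in the contact set $\{w(\cdot,t)=0\}$.

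## V. Discontinuous optimal controls

The oscillation of a function at a point means the limit of its essential oscillations over shrinking neighbourhoods. If it is positive, the function has no continuous representative.

Let $y^*$ solve (1) without constraints. It is smooth in $Q$ by hypoellipticity.

**Theorem 3.** *Let $n\in\{2,3\}$, let $\Omega$ be a ball centred at $0$, and let $f,y_d\in C^\infty(\bar Q)$ be radial. Suppose that $b^*=y^*_t(0,t_0)>0$ for some $t_0\in(0,T)$, and that for some $c_0>0$*

$$d:=b^*-y^*_t\ge c_0\big(|x|^2+(t-t_0)^2\big)\quad\text{in }Q,\tag{14}$$

$$\partial_ty_d+\alpha L^*f_t>b^*\quad\text{at }(0,t_0).\tag{15}$$

*Then there are $c,C>0$ with the following property. For all small $\varepsilon>0$, the optimal control of (1), (3) with $b=b^*-\varepsilon$ is bounded in a fixed neighbourhood of $(0,t_0)$. It has oscillation at least $c\sqrt\varepsilon$ at a point $(0,t_\varepsilon)$ with $|t_\varepsilon-t_0|\le C\sqrt\varepsilon$.*

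For $f=0$, condition (15) says that the target rises faster than the state at the peak.

The proof finds a time interval during which $w$ vanishes near the axis, so that $\Delta y$ cannot change there. It then shows that the values of $\Delta y$ at the two ends of the interval differ.

*Proof.* Shift time so that $t_0=0$. Put

$$v=y-y^*,\qquad a(v,\Phi)=(Lv,L\Phi)+\beta(v,\Phi),\qquad \ell=\sqrt\varepsilon,\qquad \mathcal N=\ell^{5+n/2}.$$

By uniqueness, $v$ is radial. We have $w=d-\varepsilon-v_t$, and the left side of (4) equals $a(v,\Phi)$. By Lemma 2(c),

$$\mu_t=L^*Lv+\beta v.\tag{16}$$

We use the variables $X=x/\sqrt\ell$ and $s=t/\ell$. Constants below do not depend on $\varepsilon$.

*Step 1. Localization.* Fix a cutoff $\chi(X)$ equal to one for $|X|\le1$. Fix $\xi\in C_c^\infty(\mathbb R)$ with $|\xi'|\le1$, and with $\xi'=1$ where $c_0s^2\le4$. Put $v^c=-\ell^3\xi(s)\chi(X)$.

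For small $\varepsilon$, (14) gives $-v_t^c=\varepsilon$ on $\{d\le4\varepsilon\}$, while $|v_t^c|\le\varepsilon$ everywhere. Hence

$$d-\varepsilon-v^c_t\ge0,\qquad d-\varepsilon-2v^c_t\ge\varepsilon.\tag{17}$$

So $y^*+v^c$ is admissible, and $a(v^c,v^c)\le C\mathcal N$. From (4) and the Cauchy–Schwarz inequality,

$$a(v,v)\le a(v,v^c)\le C\mathcal N.\tag{18}$$

By (18) and Theorem 2, $w\to d$ locally uniformly in $Q$.

Choose cylinders $G'\Subset G\Subset Q$ centred at the origin, so small that $S_0<0$ and $\Delta d>|d_t|$ on $\bar G$. This is possible by (14) and (15). The contact set in a neighbourhood of $\bar G$ shrinks to the origin as $\varepsilon\to0$. Therefore $\mu=0$ near $\bar G\setminus G'$. By (16) and hypoellipticity, $v\to0$ with all derivatives on $\bar G\setminus G'$.

It follows that the restrictions of $(Lw)_+$ and $(L^*w)_+$ to $G$ have compact support. Test the inequalities of Lemma 3 with nonnegative functions equal to $T+t$ and $T-t$, respectively, near these supports. We find that both restrictions vanish. Thus $\Delta w\ge0$ in $G$, and by radial symmetry

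$$w(\cdot,t)\text{ is nondecreasing in }|x|\text{ in }G.\tag{19}$$

Also $u$ is bounded near the top and bottom of $G$, and $u_t\ge-\Lambda$. Hence $u$ is bounded in $G$.

*Step 2. Scaled estimates.* From now on $\mu$ is restricted to $G$. Fix a cutoff $\zeta\in C_c^\infty(G)$ equal to one near $\bar G'$. The function $v_t$ is continuous and equals $d-\varepsilon$ on $\operatorname{supp}\mu$. Testing (16) with mollifications of $\zeta v$, and with $v^c$, gives

$$\langle\mu,d-\varepsilon\rangle=-a(v,\zeta v)\le C\mathcal N,\qquad\langle\mu,-v^c_t\rangle=a(v,v^c)\le C\mathcal N.$$

By (17), $\mu(G)\le C\mathcal N/\varepsilon$.

Inequality (8) with $\phi=\zeta^4w$ reads $a(v_t,\zeta^4w)\ge0$. Together with (16), it gives

$$a(v_t,\zeta^4v_t)\le a(v_t,\zeta^4(d-\varepsilon))=\langle\mu,d_{tt}\rangle\le C\mathcal N/\varepsilon.$$

Write $v=\ell^3V(X,s)$ and $\mu=\ell^2\nu(X,s)$, rescaling distributions in the same way as functions. By the last estimate, (5) and (18),

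$$\ell\|V\|+\|V_s\|+\|\Delta V\|+\|V_{ss}\|+\|D^2V_s\|\le C\tag{20}$$

on the rescaled cylinder $G'$. By (12),

$$\int V_s(0,s)^2\,ds\le C\|V_s\|^{2-n/2}\le C.\tag{21}$$

The constraint gives $V_s(0,s)\le Cs^2-1$. So the first inequality in (21) also gives $\|V_s\|\ge c$, and therefore $a(v,v)\ge c\mathcal N$.

*Step 3. A long interval of contact.* Put $m(s)=(\nu(s),\chi)\ge0$. By (16),

$$m'=-(V_{ss},\chi)+(\Delta V,\Delta\chi)+\beta\ell^2(V,\chi),$$

so $\|m'\|\le C$ by (20). Moreover,

$$\int\xi'm\,ds=\frac{a(v,v^c)}{\mathcal N}\ge\frac{a(v,v)}{\mathcal N}\ge c.$$

Hence $m(s_*)\ge c$ for some $s_*\in\operatorname{supp}\xi$. Let $(s_1,s_2)$ be the component of $\{m>0\}$ containing $s_*$. Then $m(s_1)=m(s_2)=0$, and the bound on $m'$ gives $s_2-s_1\ge c$.

Let $s\in(s_1,s_2)$. The measure $\nu(s)$ is nonzero. It has no atom, because it belongs to $H^{-1}_{\rm loc}$ and $n\ge2$. So it is positive on some nonnegative test function supported away from $X=0$. By weak continuity the same holds at nearby times. At those times $w$ vanishes somewhere on the support of this test function. By (19), with $t_i=\ell s_i$,

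$$w=0\text{ in a neighbourhood of each point }(0,t),\qquad t_1<t<t_2.\tag{22}$$

In particular $V_s(0,s)=d(0,\ell s)/\varepsilon-1\ge c_0s^2-1$ on $(s_1,s_2)$. Now (21) shows that $|s_1|+|s_2|\le C$.

*Step 4. The change of $\Delta y$.* Put

$$\hat w=w/\ell=d(\sqrt\ell X,\ell s)/\ell-\ell(1+V_s).$$

By (20), $\hat w\to\kappa|X|^2$ in $L_{2,\rm loc}$ as $\varepsilon\to0$, where $\kappa=\Delta d(0,0)/(2n)>0$. By (22) and continuity, $\hat w(0,s_i)=0$. Thus (13) with $\rho=\sqrt\ell$ gives

$$0\le\hat w\le Cr^\gamma\quad\text{for }|X|\le r,\ \ |s-s_i|\le r^2,\ \ r\le1/4.\tag{23}$$

Let $\varphi\ge0$ be a radial mollifier supported in the unit ball, and let $\varphi_r=r^{-n}\varphi(X/r)$. Define

$$D_r=\int_{s_1}^{s_2}(\hat w,\Delta\varphi_r)\,ds.$$

The function $\varphi-\varphi_{1/2}$ has zero total mass and nonpositive mass in every centred ball. Radial integration therefore gives a smooth $g\ge0$, supported in the unit ball, with $\Delta g=\varphi-\varphi_{1/2}$. Put $g_r=r^{2-n}g(X/r)$ and

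$$q(s)=(\hat w(s)-\ell\nu(s),g_r).$$

By Lemma 2(c), $q''=(\hat w,\Delta^2g_r)-\ell(S,g_r)$. Consequently

$$D_r-D_{r/2}=q'(s_2)-q'(s_1)+O(r^2).$$

For $|s-s_i|\le r^2$, estimate (23) and $\nu\ge0$ give $|q''|\le Cr^{\gamma-2}$ and $q\le Cr^{\gamma+2}$. Also $q(s_i)\ge0$, because $m(s_i)=0$ implies $\nu(s_i)=0$ in the unit ball. Taylor's formula at the two points $s_i\pm r^2$ now yields $|q'(s_i)|\le Cr^\gamma$.

So $D_r$ converges along dyadic $r\to0$ to a limit $D$, and $|D-D_r|\le Cr^\gamma$ uniformly in $\varepsilon$. For fixed $r$ we have $D_r-2n\kappa(s_2-s_1)\to0$ as $\varepsilon\to0$. Choosing first $r$ and then $\varepsilon$ small gives $D\ge c$.

*Step 5. Conclusion.* In the original variables let $h_r(t)=(\Delta y(t),\varphi_{r\sqrt\ell})$. This function is continuous, and $h_r'=-(w,\Delta\varphi_{r\sqrt\ell})$. Hence

$$h_r(t_1)-h_r(t_2)=\ell D_r\to\ell D\ge c\sqrt\varepsilon.$$

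For any $t_1<t'<t''<t_2$, (22) gives $h_r(t')=h_r(t'')$ once $r$ is small. Since $t'$ and $t''$ may be arbitrarily close to $t_1$ and $t_2$, the oscillations of $\Delta y$ at $(0,t_1)$ and $(0,t_2)$ add up to at least $\ell D$. The same holds for $u=y_t-\Delta y-f$, because $y_t$ and $f$ are continuous. ∎

We now transfer the discontinuity to the problem of [1], with all of its constraints.

**Theorem 4.** *Let $\Omega$ be the unit cube in dimension $n\in\{2,3\}$. Let $T,\alpha,\bar u>0$ and $y_{\min}<0<y_{\max}$ be arbitrary. There are $f,y_d\in C^\infty(\bar Q)$ for which (1), (2) is feasible and its optimal control has positive oscillation at an interior point. Moreover, $|u|\le\bar u/2$ and $0\le y_t\le y_{\max}$.*

*Proof.* Place the origin at the centre of the cube, and take a concentric ball $B\Subset\Omega$ and $t_0=T/2$. Put $p=1-|x|^2-(t-t_0)^2$. Let $\chi_0$ be a radial cutoff, equal to one near $(0,t_0)$ and compactly supported in $(B\times(0,T))\cap\{p>0\}$.

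On $B$ take $y^*=\int_0^t\chi_0p\,ds$, with data $f=Ly^*$ and $y_d=y^*$. Then $y^*$ is the unconstrained minimizer and $b^*=1$. Condition (14) holds, and the left side of (15) equals $1+2\alpha$.

Fix a small $\varepsilon$, and let $v,w,\mu,G',G,\zeta$ be as in the preceding proof. By Step 1, the function $\tilde w=d-\varepsilon-(\zeta v)_t$ is bounded and nonnegative in $G$, and it equals $w$ in $G'$. The function $L(\zeta v)$ is bounded. By (16),

$$R:=(L^*L+\beta)(\zeta v)-\mu_t\in C_c^\infty(G).$$

Let $\chi_1\in C_c^\infty(G)$ be a cutoff equal to one near $\operatorname{supp}\zeta$. For $\lambda>0$ define on the cube

$$y^0=\int_0^t\chi_1\big(y_{\max}-\lambda(d-\varepsilon)\big)\,ds,\qquad \tilde f=Ly^0,\qquad\tilde y_d=y^0+\alpha\lambda R,$$

$$\tilde y=y^0+\lambda\zeta v,\qquad\tilde u=\lambda L(\zeta v).$$

The data $\tilde f,\tilde y_d$ are smooth, $L\tilde y=\tilde f+\tilde u$, and $\tilde y_t=\chi_1(y_{\max}-\lambda\tilde w)$. For small $\lambda$ we have $0\le\tilde y_t\le y_{\max}$ and $|\tilde u|\le\bar u/2$. Both $\tilde u$ and $\tilde y-\tilde y_d$ have compact support, and

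$$L^*\tilde u+\beta(\tilde y-\tilde y_d)=\lambda\mu_t.$$

If $\tilde y+\Phi$ is any admissible state, then $\Phi_t\le\lambda w$ in $G'$. Let $\Phi^k$ be space-time mollifications of $\Phi$. Since $w$ is continuous,

$$(\tilde u,L\Phi)+\beta(\tilde y-\tilde y_d,\Phi)=-\lambda\lim_{k\to\infty}\langle\mu,\Phi^k_t\rangle\ge-\lambda^2\langle\mu,w\rangle=0.$$

By strict convexity, $(\tilde y,\tilde u)$ is the unique solution. In $G'$, the control $\tilde u$ is $\lambda$ times the control of Theorem 3. ∎

**Consequence for mesh approximations.** For the data of Theorem 4, the $L_\infty$ distance from $u$ to any continuous function is at least half of this oscillation. Continuous interpolants of the mesh controls of [1] therefore cannot converge to $u$ in the maximum norm, whatever the weight of the scheme and the relation between the mesh steps.
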